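# A Near-Linear Time Constant Factor Approximation for Lower-Bounded k-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the lower-bounded $k$-median problem, at most $k$ facilities are opened, each must serve at least $B$ clients, and the total connection cost is minimized. Guo, Huang, and Zhang gave a polynomial-time $(516+\epsilon)$-approximation. We improve both the ratio and the running time. For general metrics on $n$ points with polynomially bounded integer distances, we give a randomized $(24+\epsilon)$-approximation that runs in $\tilde O(n^2)$ time, which is near-linear in the size of the metric. Given a distance oracle, we also obtain a $(147+\epsilon)$-approximation in $\tilde O(nk)$ time, and this running time is optimal up to polylogarithmic factors. The main tool is a system of prices that replaces the capacitated subproblem of earlier algorithms by an uncapacitated one.

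**Keywords:** Approximation algorithm · $k$-median · Lower bounds · Near-linear time

## 1 Introduction

The $k$-median problem asks for $k$ facilities minimizing the total distance from the clients to their nearest open facilities. It admits a $(2+\epsilon)$-approximation [7], and a recent preprint claims the optimal ratio $1+2/e+\epsilon$ [19]. A constant ratio can be reached in $\tilde O(nk)$ time, and $\Omega(nk)$ time is necessary even for randomized algorithms [18].

In network design and data anonymization, small clusters are not acceptable. Lower bounds on cluster sizes were introduced for facility location in [10,15]. Svitkina [20] gave the first constant-factor approximation that respects them. Ahmadian and Swamy [1] reduced the ratio to $82.6$, and Li [16] handled non-uniform bounds. We study the version with a budget of $k$ facilities.

**Definition 1 (lower-bounded $k$-median).** *The input consists of clients $C$ and facilities $F$ in a metric $d$, and integers $1\le k\le |F|$ and $1\le B\le |C|$. A solution is a set $S\subseteq F$ with $|S|\le k$ and a map $\sigma:C\to S$ with $|\sigma^{-1}(i)|\ge B$ for all $i\in S$. Its cost is $\sum_{j\in C}d(j,\sigma(j))$. The minimum cost is denoted by* OPT.

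Ahmadian and Swamy [2] noted that this problem has a constant-factor approximation. Guo, Huang, and Zhang [11] proved the ratio $516+\epsilon$. Han et al. [12] obtained $168$, the best explicit ratio we know in print. One can also merge a solution of [1] with a $\rho$-approximate $k$-median solution, in the spirit of [4,12]. Keeping the facility nearest to each median gives the ratio $82.6+2\rho$.

All these algorithms solve a capacitated facility location problem by local search, evaluating the moves by flow computations. We know of no published constant-factor algorithm that runs in near-linear time.

### 1.1 Our Results

Let $n=|F|+|C|$. Throughout, distances are integers in $[0,\Delta]$ that can be looked up in constant time. The notation $\tilde O$ hides factors polynomial in $\log n$, $\log\Delta$, and $1/\epsilon$. Our algorithms are randomized and succeed with high probability. They violate neither $k$ nor $B$.

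**Theorem 1.** *Lower-bounded $k$-median has a randomized $(24+\epsilon)$-approximation algorithm with running time $\tilde O(n^2)$. More precisely, if the clients are given as $m$ locations with multiplicities, the running time is $\tilde O(|F|m+m^{1.5})$.*

**Theorem 2.** *Lower-bounded $k$-median has a randomized $(72+\epsilon)$-approximation with running time $\tilde O(nk+n^{1.5})$, and a randomized $(147+\epsilon)$-approximation with running time $\tilde O(nk)$.*

The case $B=1$ is ordinary $k$-median. By [18], the last running time is therefore optimal up to polylogarithmic factors.

The algorithm starts from well-separated *sites*, each with almost $B$ clients nearby. As in [1,20], a site obtains its missing clients either from spare clients or from a site that is given up. The spare clients are a limited supply, and this is what makes the subproblem capacitated.

We remove the capacities by giving every unit of demand a *price*, namely the penalty at which a parametric minimum-cost matching first serves it. Any set of units can be served for at most the sum of their prices. Our key step, Lemma 4, shows that these prices lose only a constant factor. What remains is uncapacitated facility location with penalties. The budget $k$ is enforced last, at an additive loss of $4$ in the ratio.

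### 1.2 Other Related Work

Ene, Har-Peled, and Raichel [8] gave fast algorithms for the lower-bounded center objective in low dimension, and suggested the median objective for further study. Epasto et al. [9] gave scalable algorithms for total distance, with a ratio that grows linearly in $B$. Small ratios are known in time exponential in $k$ [5].

We use several known ideas.

- Measuring a facility by its $B$ nearest clients goes back to [10,15], and our site selection follows [17].
- The subproblem with free capacitated suppliers and costly uncapacitated ones is due to Ahmadian and Swamy [1].
- Collecting clients along trees appears in [16,20].
- Section 2 adapts the algorithms of [13,14], and Section 4 adapts the sampling of [3,21].

We also use the following result of van den Brand et al. [6, Theorem 1.4]. A minimum-cost flow on $N$ nodes and $M$ arcs with integer data can be found with high probability in time $M+N^{1.5}$, times factors polylogarithmic in $N$ and in the largest cost and capacity.

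## 2 A Fast Approximation for Facility Location

From now on, $1/\epsilon\ge2$ is an integer. Co-located identical clients are always processed as one weighted client.

**Definition 2 (facility location with penalties).** *Given opening costs $f_i\ge0$ and penalties $\pi_j\in[0,\infty]$, find $S\subseteq F$ minimizing $f(S)+\sum_j\min\{\pi_j,d(j,S)\}$. Here $f(S)=\sum_{i\in S}f_i$ and $d(j,\emptyset)=\infty$.*

We need a fast version of the greedy algorithm of [13] that keeps the coefficient of the opening costs exactly $1$.

**Lemma 1.** *For $m$ weighted clients, one can compute in time $\tilde O(|F|m)$ a set $S$ such that, for every $S^*\subseteq F$,*
$$f(S)+\sum_j\min\{\pi_j,d(j,S)\}\le f(S^*)+\sum_j\min\{\pi_j,(2+\epsilon)d(j,S^*)\}.$$

*Proof.* Start with $S=\emptyset$ and all clients active, and increase a time $t$ from $0$. An active client has value $\beta_j=t$. It becomes inactive as soon as $t\ge\min\{\pi_j,d(j,S)\}$. We then record $\alpha_j=t$ and set $\beta_j=\min\{\pi_j,d(j,S)\}$.

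Every client offers $(\beta_j-(1+\epsilon)d(i,j))^+$ to each closed facility $i$. When the offers to $i$ reach $f_i$, we open it. Each client with a positive offer pays it, becomes inactive if it was not, and gets $\beta_j=d(i,j)$. We stop when no client is active.

For each $j$, the payments of $j$ plus its final value are at most $\alpha_j$. Hence the solution costs at most $\sum_j\alpha_j$. Since $\alpha_j\le\pi_j$, it suffices to prove that, for every $i$,
$$\sum_j(\alpha_j-(2+\epsilon)d(i,j))^+\le f_i.\tag{1}$$

Let $S_t$ be the open set at time $t$, extended as a constant after termination. Let $t^*=\inf\{t:d(i,S_t)\le t\}$, which may be infinite. Every client has $\alpha_j\le t^*+d(i,j)$, which settles the case $t^*=0$. Otherwise let $t\uparrow t^*$. Facility $i$ is closed at these times, so its offers total at most $f_i$.

- If $\alpha_j\ge t^*$, then $\beta_j=t\to t^*\ge\alpha_j-d(i,j)$.
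- If $\alpha_j<t<t^*$, then $\beta_j\ge\min\{\alpha_j,d(j,S_t)\}\ge\alpha_j-d(i,j)$, because $d(i,S_t)>t$.

This proves (1).

Between events, the total offer to each facility is linear in $t$, and we keep the next events in a priority queue. Each offer turns positive at most once. The value of an inactive client changes $\tilde O(1)$ times, since each change lowers it to an integer smaller by a factor of $1+\epsilon$. Each change or deactivation takes $\tilde O(|F|)$ time. □

**Theorem 3.** *Given integer opening costs in $[0,B\Delta]$, one can compute in time $\tilde O(|F|m)$ a set $S$ of at most $k$ facilities such that, with high probability,*
$$f(S)+\sum_j d(j,S)\le(1+O(\epsilon))\min_{1\le|S^*|\le k}\Big(f(S^*)+4\sum_j d(j,S^*)\Big).$$

*Proof.* Write $A(S)=\sum_jd(j,S)$. Apply Lemma 1 with infinite penalties and opening costs $f_i/2+\mu$. If $\mu=0$ yields at most $k$ facilities, we are done. For $\mu>4|C|\Delta$, the lemma forces a single facility.

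Binary search thus gives multipliers at distance at most $\epsilon/(2k)$ whose solutions satisfy $|S_1|\le k<|S_2|$. Choose $a+b=1$ with $a|S_1|+b|S_2|=k$. Averaging the two guarantees and doubling gives
$$a\big(f(S_1)+2A(S_1)\big)+b\big(f(S_2)+2A(S_2)\big)\le f(S^*)+(4+2\epsilon)A(S^*)+\epsilon.\tag{2}$$

We round as in [14]. Let $S_2'\subseteq S_2$ have size $|S_1|$ and contain a nearest member of $S_2$ for each member of $S_1$. Open $S_1$ with probability $a$, and $S_2'$ otherwise. Independently, open a uniformly random set of $k-|S_1|$ members of $S_2\setminus S_2'$. Each member is chosen with probability $b$.

The expected opening cost is at most $af(S_1)+bf(S_2)$. A client at distances $d_1,d_2$ from $S_1,S_2$ has expected cost at most
$$bd_2+a^2d_1+ab(2d_1+d_2)\le2(ad_1+bd_2).$$
So the expected total is at most the right side of (2). By Markov's inequality, the best of $O(\epsilon^{-1}\log n)$ trials is within a factor $1+\epsilon$ of this bound with high probability. The additive term is absorbed because all costs are integers. □

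## 3 The Approximation Algorithm

Fix an optimal solution $(S^*,\sigma^*)$. Let $e_j=d(j,\sigma^*(j))$ and $e(K)=\sum_{j\in K}e_j$. For each $o\in S^*$, fix a set $K_o$ of exactly $B$ of its clients.

### 3.1 Selecting Sites

For $i\in F$, let $J_i$ consist of the $B$ clients nearest to $i$, and let $r_i$ be their average distance to $i$. Thus $Br_o\le e(K_o)$ for $o\in S^*$.

Scan the facilities by nondecreasing $r_i$. Make $i$ a *site* if it is at distance more than $12r_i$ from every earlier site. The set $V$ of sites has two properties.

- **(P1)** Distinct sites $u,v$ satisfy $d(u,v)>12\max\{r_u,r_v\}$.
- **(P2)** Every $i\in F$ has a site $v$ with $r_v\le r_i$ and $d(i,v)\le12r_i$.

**Definition 3 (cover).** *A cover consists of a graph $G$ on $V$ and a placement of some clients at sites, such that every component of $G$ holds at least $B$ clients. Its cost is the total distance from the placed clients to their sites, plus $B$ times the total edge length of $G$.*

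A cover lets us repair any $k$-median solution.

**Lemma 2.** *Given a cover of cost $\Gamma$ and a nonempty set $S$ of at most $k$ facilities, we can find a feasible solution of cost at most*
$$\Gamma+B\sum_{i\in S}d(i,V)+\sum_{j\in C}d(j,S).$$

*Proof.* Attach each $i\in S$ to its nearest site as a new leaf, and discard the components that receive no leaf. In each remaining component, keep exactly $B$ of the placed clients in place. Put every other client at its nearest member of $S$.

Take a spanning tree of each remaining component, rooted at one of its new leaves. Process the non-root nodes from the bottom up. A node holding more than $B$ clients is opened and keeps them. Any other node passes all its clients to its parent.

Open the root if it ends with at least $B$ clients. Otherwise some other node of the tree is open, and we send the root's clients to it along the tree. After cancelling opposite flows, each edge carries at most $B$ clients. This gives the cost bound.

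Each open non-root node held more than $B$ clients when it was opened. So it received the entire initial contents of some non-root leaf from $S$, and different open nodes received different leaves. The root itself belongs to $S$. Hence at most $|S|$ facilities are opened. □

It remains to find a cover for which $\Gamma+B\sum_{o\in S^*}d(o,V)$ is small. If $V=\{v\}$, place $J_v$ at $v$. By (P2), this quantity is then at most $13\,$OPT. So assume $|V|\ge2$.

Let $\ell_v\ge1$ be the distance from $v$ to the nearest other site. The open balls of radius $\ell_v/2$ around the sites are disjoint. The *core* of $v$ is
$$I_v=\{j\in J_v:d(j,v)<\ell_v/2\}.$$
By (P1), $|J_v\setminus I_v|\cdot\ell_v/2\le Br_v<B\ell_v/12$. Therefore $|I_v|>5B/6$.

### 3.2 Pricing the Demands

Create $B$ *slots* at each site. For $t\ge0$, call a matching between slots and clients *$t$-optimal* if it minimizes its length plus $t$ times the number of unmatched slots. Let $X(M)$ denote the set of slots matched by $M$. We use the following exchange property.

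**(E)** If $t<t'$, every $t$-optimal $M$ has a $t'$-optimal $M'$ with $X(M)\subseteq X(M')$. Conversely, every $t'$-optimal $M'$ has such a $t$-optimal $M$.

To see this, take any $t$-optimal $M$ and $t'$-optimal $M'$. Suppose that flipping a component of $M\triangle M'$ in $M$ adds $s$ edges and length $g$. Optimality of both matchings gives $ts\le g\le t's$. Hence either $s=1$ and the component is an augmenting path, or $s=g=0$. Flipping all components of the second kind, in $M'$ or in $M$, proves (E).

Let $t_0=1/2$, and let $t_{a+1}$ be the largest multiple of $\epsilon/2$ that is at most $(1+\epsilon)t_a$. Stop at the first $t_L\ge6\Delta$, so that $L=\tilde O(1)$.

Compute $t_a$-optimal matchings $M_a$ with $X(M_0)\subseteq\dots\subseteq X(M_L)$. By (E), each takes one minimum-cost flow computation in which the previously matched slots must stay matched. The *price* of a slot $x$ is
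$$\pi_x=\begin{cases}0&\text{if }x\in X(M_0),\\ t_a&\text{if }x\in X(M_a)\setminus X(M_{a-1}),\ a\ge1,\\ \infty&\text{if }x\notin X(M_L).\end{cases}$$
The $|I_v|$ cheapest slots of $v$ are its *core slots*.

**Lemma 3.** *(a) Every set $Q$ of slots with finite prices can be matched with length at most $\sum_{x\in Q}\pi_x$.*

*(b) Each core slot of $v$ has price less than $\ell_v$, and their prices total at most $(1+\epsilon)Br_v$.*

*Proof.* (a) Every edge of $M_0$ has length at most $1/2$, and hence length $0$. This handles the slots of price $0$. Add the other slots in order of price.

Suppose that $N$ matches exactly the slots added so far, and the next slot $x$ has price $t_a$. Then $X(N)\cup\{x\}\subseteq X(M_a)$. So the path of $N\triangle M_a$ starting at $x$ ends at a client. Flipping it in $N$ matches $x$ and adds some length $g$. Flipping it in $M_a$ unmatches only $x$ and saves length $g$. Thus $g\le t_a$.

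(b) Suppose that a $t$-optimal matching leaves a slot of $v$ unmatched. Then every $j\in I_v$ with $d(j,v)<t$ is matched to $v$. Otherwise matching or rematching $j$ to $v$ would be an improvement, since $v$ is its unique nearest site.

So at least $|\{j\in I_v:d(j,v)<t\}|$ slots of $v$ are matched in every $t$-optimal matching. The $i$th smallest price at $v$ is therefore at most $1+\epsilon$ times the $i$th smallest distance from $v$ to $I_v$. □

Prices can be large or infinite. The next lemma controls them once they are truncated at a multiple of a distance function. For $\phi:V\cup C\to\mathbb R$, define
$$\Phi(\phi)=B\sum_{v\in V}\phi(v)-\sum_{j\in C}\phi(j).$$
A function is evaluated at a slot by evaluating it at the slot's site.

**Lemma 4.** *Let $h:V\cup C\to[0,\Delta]$ be $1$-Lipschitz. There is a nonnegative $13$-Lipschitz function $\psi$ that vanishes wherever $h$ does and satisfies*
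$$\sum_x\min\{\pi_x,6h(x)\}\le(1+\epsilon)\Phi(\psi).$$

*Proof.* The linear programming dual of the matching problem with penalty $t$ maximizes $\sum_x\alpha_x-\sum_j\beta_j$, subject to $\alpha_x-\beta_j\le d(x,j)$, $\alpha_x\le t$, and $\beta_j\ge0$. Any dual solution can be replaced without loss by the function $y\mapsto\min\{t,\min_j(\beta_j+d(y,j))\}$. So the dual maximizes $\Phi$ over the $1$-Lipschitz functions with values in $[0,t]$.

We have
$$\Phi(\max\{\phi,\phi'\})+\Phi(\min\{\phi,\phi'\})=\Phi(\phi)+\Phi(\phi').$$
Hence there is a pointwise largest maximizer $\phi_t$. We claim that, for $\eta>0$,
$$\phi_t\le\phi_{t+\eta}\le\phi_t+\eta.\tag{3}$$
Consider the two pairs
$$\big(\min\{\phi_t,\phi_{t+\eta}\},\ \max\{\phi_t,\phi_{t+\eta}\}\big),\qquad\big(\max\{\phi_t,\phi_{t+\eta}-\eta\},\ \min\{\phi_t+\eta,\phi_{t+\eta}\}\big).$$
In each pair, the first function is feasible for $t$, the second is feasible for $t+\eta$, and their sum is $\phi_t+\phi_{t+\eta}$. All four functions are therefore optimal, and maximality gives (3).

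We obtain $\psi$ by stopping $\phi_t$ at a different time at each point. By (3), the function $t\mapsto7t-6\phi_t(y)$ is continuous, starts at $0$, and has slope at least $1$. Let $\tau(y)$ be the time at which it equals $6h(y)$, and set
$$\psi(y)=\phi_{\tau(y)}(y).$$
Since $6(h+\phi_t)$ is $12$-Lipschitz for every $t$, so is $\tau$. Then (3) shows that $\psi$ is $13$-Lipschitz. It is nonnegative, and $h(y)=0$ implies $\psi(y)=0$.

Let $Y_t=\{y:t<\tau(y)\}=\{y:6(h(y)+\phi_t(y))>7t\}$. The derivatives $\dot\phi_t(y)\in[0,1]$ exist for almost all $t$, and
$$\Phi(\psi)=\int_0^\infty\Big(\sum_{\text{slots }x\in Y_t}\dot\phi_t(x)-\sum_{\text{clients }j\in Y_t}\dot\phi_t(j)\Big)\,dt.\tag{4}$$

Fix such a $t>0$ and any $t$-optimal matching. The dual constraints hold at all times, so a constraint that is tight at $t$ has slack with derivative zero at $t$. Complementary slackness now gives three facts.

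- An unmatched client has $\phi_t(j)=0$, and hence $\dot\phi_t(j)=0$.
- An unmatched slot has $\phi_t(x)=t$, and hence $\dot\phi_t(x)=1$. It lies in $Y_t$ exactly when $t<6h(x)$.
- A matched pair has $\phi_t(x)-\phi_t(j)=d(x,j)$, and hence $\dot\phi_t(x)=\dot\phi_t(j)$. Also $h(x)+\phi_t(x)\ge h(j)+\phi_t(j)$, so $j\in Y_t$ implies $x\in Y_t$.

Thus the integrand in (4) is at least the number of unmatched slots with $t<6h(x)$.

For $t<t_L$, use (E) to choose a $t$-optimal matching whose slots lie in $X(M_a)$, where $t_a$ is the first grid value above $t$. Each slot $x$ is then counted for almost all $t<\min\{\pi_x/(1+\epsilon),6h(x)\}$. Integrating proves the lemma. □

### 3.3 Constructing an Instance of Facility Location with Penalties

Consider the following instance of Definition 2. The facilities are the sites, with opening costs $B\ell_v$. The clients are the non-core slots, with penalties $\pi_x$. The metric is $3d$. Let $Z\subseteq V$ be the set returned by Lemma 1, and call its members *hubs*.

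**Lemma 5.** *We can construct a cover of cost at most*
$$B\sum_{z\in Z}\ell_z+\sum_{x\text{ core}}\pi_x+\sum_{x\text{ non-core}}\min\{\pi_x,3d(x,Z)\}.$$

*Proof.* Let $Q$ consist of the core slots and the other slots with $\pi_x\le3d(x,Z)$. Their prices are finite, because the solution $Z$ has finite cost. Match $Q$ by Lemma 3(a), and place the matched clients accordingly. Site $v$ now holds $B-u_v$ clients, where $0\le u_v<B/6$.

Join each hub to its nearest other site, at total cost at most $B\sum_{z\in Z}\ell_z$. Call the resulting components with at least two sites *blocks*. It suffices to complete the cover at an additional cost of $3\sum_vu_vd(v,Z)$. If $Z=\emptyset$, all $u_v$ are zero and nothing remains to be done.

A *recipient* is a site $v$ outside the blocks with $u_v>0$. Assign each recipient to its nearest hub. For a hub $z$, let $U_z=\sum u_v$ and $D_z=\sum u_vd(v,z)$, with both sums over its recipients.

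Every hub sends $u_v$ clients to each of its recipients, at cost $D_z$. Each recipient then holds $B$ clients. We treat these moves as a flow, so only the final holdings must be nonnegative. Call $z$ *light* if $U_z<B/2$, and *heavy* otherwise. A light hub still holds more than $B/3$ clients.

Join each heavy hub $z$ to its $N=\lceil U_z/B-1/6\rceil$ nearest recipients. Since $N\le6U_z/B$, every weight $u_v/U_z$ is at most $1/N$. So these $N$ recipients exist, and their average distance to $z$ is at most $D_z/U_z$.

If the holding of $z$ is negative, these recipients send back the shortfall, nearest first and at most $B$ each. The shortfall is at most $(U_z-5B/6)^+\le NB$. The new edges and the returned clients together cost at most
$$\big(NB+(U_z-5B/6)^+\big)\,D_z/U_z\le2D_z.$$
Indeed, if $U_z\le5B/6$, then $NB=B\le2U_z$. Otherwise the bound follows from $NB<U_z+5B/6$. The hub and these $N$ recipients together hold $B-u_z-U_z+NB>2B/3$ clients.

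A non-hub site of an original block holds more than $5B/6$ clients. So every block containing a heavy hub or a non-hub site now holds at least $B$ clients.

Finally, consider a block consisting of light hubs. If $\sum U_z<B/2$ over the block, it holds more than $5B/3-B/2>B$ clients. Otherwise add the shortest edge between one of its hubs and a recipient of that hub. This brings in $B$ clients and costs at most $B\sum D_z/\sum U_z\le2\sum D_z$.

The additional cost is at most $3\sum_{z\in Z}D_z$. By the triangle inequality, some placement attains the final holdings at no more than the cost of the flow. □

### 3.4 Charging to the Optimal Solution

We now use $S^*$ to find a good comparison set of hubs. This construction is needed only in the analysis.

**Lemma 6.** *There are a set $Z^*\subseteq V$ and pairwise disjoint sets $A_v$ of $B$ clients, one for each $v\in V\setminus Z^*$, such that*
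$$B\sum_{o\in S^*}d(o,V)+B\sum_{v\in Z^*}(\ell_v+r_v)+13\sum_{v\notin Z^*}\sum_{j\in A_v}d(j,v)\le20\,\mathrm{OPT}.$$

*Proof.* Give each $o\in S^*$ the budget $15.5\,e(K_o)$, and each site the budget $4.5\,e(I_v)$. The sets $K_o$ are disjoint, and so are the cores. The budgets therefore total at most $20\,$OPT.

Let $o_v$ be a member of $S^*$ nearest to $v$, and write $K_v=K_{o_v}$. For a fixed site $v$, define
$$\delta=\frac{d(v,o_v)}{\ell_v},\qquad\rho=\frac{r_v}{\ell_v}<\frac1{12},\qquad p=\frac{e(K_v)}{B\ell_v},\qquad q=\frac{e(I_v)}{B\ell_v}.$$
Each $j\in I_v$ has $d(j,v)+e_j\ge\delta\ell_v$, and each $j\in J_v\setminus I_v$ has $d(j,v)\ge\ell_v/2$. Summing over $J_v$ gives
$$\rho+q\ge\min\{\delta,1/2\}.\tag{5}$$

Call $v$ *attended* if $\delta<1/2$. Different attended sites have different facilities $o_v$. Call $v$ *kept* if it is attended and
$$15.5p+4.5q<1+\rho+\delta.\tag{6}$$
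Let $Z^*$ be the set of sites that are not kept. Three kinds of terms are paid for directly.

- If $o\in S^*$ is not $o_v$ for any attended $v$, then $Bd(o,V)\le12e(K_o)$ by (P2).
- If $v$ is not attended, then (5) gives $4.5q>1+\rho$. Its budget pays for $B(\ell_v+r_v)$.
- If $v$ is attended but not kept, then (6) fails. The budgets of $v$ and $o_v$ pay for $B(\ell_v+r_v)+Bd(o_v,V)$.

Now let $v$ be kept. We first show that $r_v\le r_{o_v}$. Otherwise the site given by (P2) for $o_v$ differs from $v$. Then $12r_{o_v}\ge(1-\delta)\ell_v$, so $p\ge(1-\delta)/12$. Together with (5), this gives
$$15.5p+2.5q\ge\frac{15.5(1-\delta)}{12}+2.5\Big(\delta-\frac1{12}\Big)\ge\frac{13}{12}+\delta,$$
contradicting (6).

Consequently $\rho\le p$, and (6) yields
$$14.5p+4.5q<1+\delta.\tag{7}$$
By (5) we have $\delta\le p+q$. So (7) implies $\delta<1/3$ for every kept site.

*The sets $A_v$.* Call $j\in J_v\setminus K_v$ *lost* if $j\notin I_v$, or if $j\in K_u$ for another kept site $u$. Let $L_v$ be the set of lost clients, and let $\lambda=|L_v|/B$. Since $|K_v\setminus J_v|=|J_v\setminus K_v|$, we can choose $N_v\subseteq K_v\setminus J_v$ with $|N_v|=|L_v|$. Define
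$$A_v=(J_v\setminus L_v)\cup N_v.$$
Every member of $A_v$ lies in $K_v$, or lies in $I_v$ and in no $K_u$ with $u$ kept. So these sets are disjoint.

The set $(K_v\setminus N_v)\cup L_v$ has $B$ clients. Hence
$$Br_v\le Br_{o_v}\le e(K_v)-\sum_{j\in N_v}d(j,o_v)+\sum_{j\in L_v}d(j,o_v).$$
Using $|d(j,v)-d(j,o_v)|\le\delta\ell_v$, we obtain
$$\sum_{j\in A_v}d(j,v)=Br_v-\sum_{j\in L_v}d(j,v)+\sum_{j\in N_v}d(j,v)\le B\ell_v(p+2\delta\lambda).$$
The terms belonging to $v$ and $o_v$ thus total at most $B\ell_v(\delta+13p+26\delta\lambda)$. It remains to prove
$$\delta+26\delta\lambda\le2.5p+4.5q.\tag{8}$$

*Bounding the lost clients.* A lost client $j\in I_v$ lies in $K_u$ for another kept site $u$, so
$$d(j,v)+e_j\ge d(v,o_u)\ge d(v,u)-\ell_u/3\ge2\ell_v/3.$$
Every $j\in J_v\setminus I_v$ has $\frac43d(j,v)\ge2\ell_v/3$. The remaining members of $J_v$ have $d(j,v)+e_j\ge\delta\ell_v$. Summing and using $\rho\le p$, we get
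$$s:=\tfrac43p+q\ge\delta+\lambda\big(\tfrac23-\delta\big).\tag{9}$$

If $s=0$, then (8) is trivial. Otherwise put $\xi=\delta/s$ and $\omega=q/s$, both in $[0,1]$. Inequality (7) becomes $1/s>(87-51\omega)/8-\xi$. Then (9) gives
$$\lambda\le\frac{\frac32(1-\xi)}{1/s-\frac32\xi}\le\frac{\frac32(1-\xi)}{(87-51\omega)/8-\frac52\xi},$$
where the last denominator is at least $2$. Also $2.5p+4.5q=s(15+21\omega)/8$. So (8) follows from
$$39\xi(1-\xi)\le\Big(\frac{15+21\omega}{8}-\xi\Big)\Big(\frac{87-51\omega}{8}-\frac{5\xi}{2}\Big).$$

The right side is concave in $\omega$. At both $\omega=0$ and $\omega=1$, it is at least $20-16\xi+2\xi^2$. Subtracting the left side leaves $20-55\xi+41\xi^2$, which is positive because $55^2<4\cdot20\cdot41$. □

**Theorem 4.** *The cover of Lemma 5 has a cost $\Gamma$ satisfying*
$$\Gamma+B\sum_{o\in S^*}d(o,V)\le20(1+\epsilon)^2\,\mathrm{OPT}.$$

*Proof.* Take $Z^*$ from Lemma 6. Let $h=d(\cdot,Z^*)$ if $Z^*\ne\emptyset$, and let $h\equiv\Delta$ otherwise.

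In the second case, the sets $A_v$ show that $B|V|\le|C|$. All slots are then matched once $t>\Delta$, so every price is at most $2\Delta$. In both cases, therefore, $\min\{\pi_x,6d(x,Z^*)\}=\min\{\pi_x,6h(x)\}$.

By Lemma 3(b), a core slot at $v\notin Z^*$ has $\pi_x<\ell_v\le h(v)$. The core slots at $v\in Z^*$ have total price at most $(1+\epsilon)Br_v$. Lemmas 5 and 1 now give
$$\Gamma\le(1+\epsilon)\Big(B\sum_{v\in Z^*}(\ell_v+r_v)+\sum_x\min\{\pi_x,6h(x)\}\Big).$$

The function $\psi$ of Lemma 4 is nonnegative and vanishes on $Z^*$. Since the sets $A_v$ are disjoint,
$$\Phi(\psi)\le\sum_{v\notin Z^*}\sum_{j\in A_v}(\psi(v)-\psi(j))\le13\sum_{v\notin Z^*}\sum_{j\in A_v}d(j,v).$$
Lemmas 4 and 6 complete the proof. □

### 3.5 Combining Everything

*Proof of Theorem 1.* Compute the sites, the prices, the hubs, and the cover. Apply Theorem 3 with $f_i=Bd(i,V)$ to obtain $S$, and then apply Lemma 2. By Theorem 4, or by the direct bound when $|V|=1$, the cost is at most
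$$\Gamma+(1+O(\epsilon))\Big(B\sum_{o\in S^*}d(o,V)+4\,\mathrm{OPT}\Big)\le(24+O(\epsilon))\,\mathrm{OPT}.$$
Rescaling $\epsilon$ gives the stated ratio.

For the running time, note that the cores are nonempty and lie in disjoint balls. Thus $|V|\le\min\{|F|,m\}$. The values $r_i$, the sites, and the values $\ell_v$ take $\tilde O(|F|m)$ time.

Slots at a common site are interchangeable. Each matching is therefore a flow problem with $O(m)$ nodes and $O(|V|m)$ arcs, whose costs are integers after scaling by $2/\epsilon$. We solve $L+1$ such problems for the prices. One more finds the cheapest placement with the holdings computed in Lemma 5. A last one, with $O(|F|m)$ arcs, assigns the clients to the facilities opened in Lemma 2.

This last flow can be replaced by following the tree moves of Lemma 2 directly, with clients grouped by location. After cancellation the flow is acyclic, so its $O(|F|)$ edges can be processed in topological order in $O(m)$ time each. We do so. By [6], the other flow problems take $\tilde O(|F|m+m^{1.5})$ time in total, with repetition to make the failure probability inverse polynomial in $n$.

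The instance of Section 3.3 has $O(|V|L)$ weighted clients, one for each site and price. Lemma 1 and Theorem 3 thus take $\tilde O(|F|m)$ time. □

## 4 Reducing the Running Time

To prove Theorem 2, we first shrink the set of facilities. Let $n_o$ be the number of clients served by $o\in S^*$.

**Lemma 7.** *In time $\tilde O(nk)$ we can find $F'\subseteq F$ of size $\tilde O(k)$ such that, with high probability,*
$$P:=\sum_{o\in S^*}n_o\,d(o,F')\le(2+2\epsilon)\,\mathrm{OPT}.$$

*Proof.* Start with any single facility. In each round, sample a client $j$ with probability proportional to $d(j,F')$, and add the facility of $F$ nearest to $j$. A round takes $O(n)$ time. If all the distances $d(j,F')$ vanish, then $P\le\mathrm{OPT}$ and we stop.

Suppose that $P>(2+2\epsilon)\mathrm{OPT}$. Call $o$ *far* if $d(o,F')$ exceeds $2+\epsilon$ times the average of $e_j$ over its clients. The far facilities contribute at least $P-(2+\epsilon)\mathrm{OPT}\ge\epsilon P/4$ to $P$.

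Call a client $j$ of a far facility $o$ *good* if $(2+\epsilon/2)e_j\le d(o,F')$. By Markov's inequality, at least $\epsilon n_o/6$ clients of $o$ are good. Each of them has $d(j,F')\ge d(o,F')/2$. Since
$$\sum_jd(j,F')\le\mathrm{OPT}+P\le3P/2,$$
the sampled client is good with probability at least $\epsilon^2/72$.

A good sample adds a facility within distance $2e_j$ of $o$. This divides the positive integer $d(o,F')$ by at least $1+\epsilon/4$, which can happen only $\tilde O(k)$ times in total. The quantity $P$ never increases. By a Chernoff bound, $\tilde O(k)$ rounds suffice. □

*Proof of Theorem 2.* Move each optimal facility to its nearest member of $F'$. This only merges clusters, so the result is feasible. Its cost is at most $\mathrm{OPT}+P\le(3+2\epsilon)\mathrm{OPT}$. Applying Theorem 1 to $(C,F')$ gives the ratio $72+O(\epsilon)$ in time $\tilde O(nk+n^{1.5})$.

For the second claim, also move every client to its nearest member of $F'$. The total distance moved is at most $(3+2\epsilon)\mathrm{OPT}$, so the new instance has optimum at most $(6+4\epsilon)\mathrm{OPT}$. It has $\tilde O(k)$ facilities and client locations, and Theorem 1 handles it in time $\tilde O(k^2)$. Moving the clients back gives the ratio $24\cdot6+3+O(\epsilon)=147+O(\epsilon)$. Rescaling $\epsilon$ completes the proof. □
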